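# A Short Proof of the Performance Bound for Approximate Modified Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified policy iteration (MPI) interpolates between value and policy iteration through the number $m$ of evaluation steps per iteration. Scherrer et al. (2012) bounded the $L_p$-loss of its approximate form by solving three coupled relations that all involve $m$. We prove the same bound, with the same constants, using one scalar potential. An exact evaluation step cannot increase this potential, so $m$ drops out at the start and the bound follows by telescoping. The argument also covers classification-based MPI. For that algorithm, two concentrability coefficients are misindexed in the original statement. We prove the corrected statement and show that both corrections are necessary.

## 1. Introduction

Given a Markov decision process (MDP), an integer $m\ge1$ and an initial function $v_0$, modified policy iteration (Puterman & Shin, 1978) repeats the two operations

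$$\pi_k \text{ greedy for } v_{k-1},\qquad v_k=(T_{\pi_k})^m v_{k-1}.$$

Its extreme cases are value iteration ($m=1$) and policy iteration ($m=\infty$). The main theorem of Scherrer, Gabillon, Ghavamzadeh and Geist (2012, Thm. 1) allows an error in both operations. It bounds the loss of $\pi_k$ in a weighted $L_p$-norm by weighted norms of these errors.

Their proof follows a residual, a distance and a shift through the iterations. It unrolls the recursions, substitutes one into the others, and re-indexes a triple sum of products of kernels until $m$ cancels. Later extensions take the same route (Lesner & Scherrer, 2013; Geist et al., 2019). Efroni et al. (2019) have a shorter argument, but it needs the errors to be small in max-norm.

This paper gives a short proof of the full $L_p$ result. After recalling the setting (Secs. 2 and 3), we attach a potential to each value–policy pair and check how three elementary moves change it. The theorem follows by chaining these inequalities and applying those of Jensen and Hölder (Sec. 4). Sec. 5 deals with the two misindexed coefficients and is not used in the proof. Appendices A–D contain the entire argument.

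## 2. Background

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, bounded rewards and a discount factor $\gamma\in(0,1)$. Functions on $\mathcal S$ are bounded and measurable, and they are compared point-wise. A policy $\pi:\mathcal S\to\mathcal A$ has reward $r_\pi$, Markov kernel $P_\pi$, value $v_\pi$ and Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$. Let $\pi_*$ be an optimal policy and $v_*$ its value. We use only the following standard facts:

$$T_\pi u-T_\pi v=\gamma P_\pi(u-v),\qquad (T_\pi)^n v\to v_\pi\ \text{uniformly},\qquad T_{\pi_*}v_*=v_*\ge v_\pi. \tag{1}$$

A policy $\pi'$ is *$\epsilon'$-greedy* for $v$ if $T_\pi v\le T_{\pi'}v+\epsilon'$ for every $\pi$. Here $\epsilon'$ is a function, and it is necessarily non-negative. We write $f^+=\max(f,0)$, and $\|f\|_{p,\rho}$ for the norm of $f$ in $L_p(\rho)$.

## 3. Approximate MPI Algorithms

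We use the two error models of Scherrer et al. (2012). Both start from an arbitrary $v_0$ and, for $t\ge1$, set

$$w_t=(T_{\pi_t})^m v_{t-1},\qquad v_t=w_t+\epsilon_t,$$

with $w_0=v_0$ and $\epsilon_0=0$. They differ in the choice of $\pi_t$.

**Approximate MPI (AMPI).** The policy $\pi_t$ is $\epsilon'_t$-greedy for $v_{t-1}$. This describes their algorithm AMPI-V. It also describes AMPI-Q if functions and kernels are taken on $\mathcal S\times\mathcal A$, where Eq. 1 still holds.

**Classification-based MPI (CBMPI).** The policy $\pi_t$ is $\epsilon'_t$-greedy for $w_{t-1}$. As those authors observed,

$$w_t=(T_{\pi_t})^m w_{t-1}+(\gamma P_{\pi_t})^m\epsilon_{t-1}. \tag{2}$$

Thus $(w_t,\pi_t)$ is a run of AMPI from $v_0$, with evaluation errors $(\gamma P_{\pi_t})^m\epsilon_{t-1}$.

The quantity to bound is the loss $l_k=v_*-v_{\pi_k}\ge0$. The starting point enters through $d_0=v_*-v_0$ or $b_0=v_0-T_{\pi_1}v_0$.

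## 4. Error Propagation

Call $v_*-v$ the *distance* of a pair $(v,\pi)$, and $v-T_\pi v$ its *residual*. Applying $T_\pi$ adds the residual to the distance, so the distance may grow. Our potential pays in advance for all the growth that further applications of $T_\pi$ could cause.

**Definition 1.** Fix $p\in[1,\infty)$ and a distribution $\rho$. For integers $i,j\ge0$, let

$$N_j(f)=\gamma^j\sup_{\sigma_1,\dots,\sigma_j}\big\|(P_{\sigma_1}\cdots P_{\sigma_j}f)^+\big\|_{p,\rho},\qquad S_i(f)=\sum_{j\ge i}N_j(f),$$

where the supremum is over policies and $N_0(f)=\|f^+\|_{p,\rho}$. The *potential at depth $i$* is

$$\Phi_i(v,\pi)=N_i(v_*-v)+S_i(v-T_\pi v).$$

These numbers are finite because $0\le N_j(f)\le\gamma^j\|f\|_\infty$. Both $N_i$ and $S_i$ are non-decreasing in $f$. They are subadditive, by $(f+g)^+\le f^++g^+$ and the triangle inequality. Directly from the definition,

$$N_i(\gamma P_\pi f)\le N_{i+1}(f),\qquad S_i(\gamma P_\pi f)\le S_{i+1}(f),\qquad N_i+S_{i+1}=S_i. \tag{3}$$

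**Lemma 1** (Proof in Appendix A). *Let $\pi$ be any policy, let $v$ and $\epsilon$ be any functions, and let $\pi'$ be $\epsilon'$-greedy for $v$. For all $i\ge0$,*

$$\begin{aligned}
&\text{(E) evaluation:} & \Phi_i(T_\pi v,\pi)&\le\Phi_i(v,\pi),\\
&\text{(G) greedy step:} & \Phi_i(T_{\pi'}v,\pi')&\le\Phi_{i+1}(v,\pi)+S_i(\epsilon'),\\
&\text{(P) perturbation:} & \Phi_i(v+\epsilon,\pi)&\le\Phi_i(v,\pi)+2S_i(|\epsilon|).
\end{aligned}$$

AMPI goes from $(w_{t-1},\pi_{t-1})$ to $(w_t,\pi_t)$ by one move (P), one move (G) and $m-1$ moves (E). The moves (E) cost nothing. Adding up the other costs gives the next lemma.

**Lemma 2** (Proof in Appendix B). *For AMPI and every $k\ge1$,*

$$\|l_k\|_{p,\rho}\le2\sum_{i=1}^{k-1}S_i(|\epsilon_{k-i}|)+\sum_{i=0}^{k-1}S_i(\epsilon'_{k-i})+2\min\big\{S_k(|d_0|),S_k(|b_0|)\big\}.$$

*For CBMPI, the same holds with the first term replaced by $2\sum_{i=1}^{k-2}S_{i+m}(|\epsilon_{k-i-1}|)$.*

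Only a change of measure remains. Let $\mu$ be a distribution, and let $q,q'\in[1,\infty]$ satisfy $1/q+1/q'=1$. For $0\le\ell<k$ and $n\ge0$, the concentrability coefficients of Scherrer et al. (2012) are

$$c_q(j)=\sup_{\sigma_1,\dots,\sigma_j}\left\|\frac{d(\rho P_{\sigma_1}\cdots P_{\sigma_j})}{d\mu}\right\|_{q,\mu},\qquad
\mathcal C_q^{\ell,k,n}=\frac{(1-\gamma)^2}{\gamma^\ell-\gamma^k}\sum_{i=\ell}^{k-1}\sum_{j\ge i}\gamma^jc_q(j+n).$$

We set $c_q(j)=\infty$ if one of the densities does not exist. A bound with an infinite coefficient is read as vacuous.

**Lemma 3** (Proof in Appendix C). *For all functions $f_\ell,\dots,f_{k-1}$,*

$$\sum_{i=\ell}^{k-1}S_{i+n}(|f_i|)\le\frac{\gamma^n(\gamma^\ell-\gamma^k)}{(1-\gamma)^2}\big(\mathcal C_q^{\ell,k,n}\big)^{1/p}\max_i\|f_i\|_{pq',\mu}.$$

**Theorem 1** (Proof in Appendix D). *Let $p,q,q',\rho,\mu$ be as above, let $k\ge1$, and put*

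$$g(k)=\frac{2\gamma^k}{1-\gamma}\big(\mathcal C_q^{k,k+1,0}\big)^{1/p}\min\big\{\|d_0\|_{pq',\mu},\|b_0\|_{pq',\mu}\big\}.$$

*Every run of AMPI satisfies*

$$\begin{aligned}\|l_k\|_{p,\rho}\le{}&\frac{2(\gamma-\gamma^k)\big(\mathcal C_q^{1,k,0}\big)^{1/p}}{(1-\gamma)^2}\max_{1\le j\le k-1}\|\epsilon_j\|_{pq',\mu}\\&+\frac{(1-\gamma^k)\big(\mathcal C_q^{0,k,0}\big)^{1/p}}{(1-\gamma)^2}\max_{1\le j\le k}\|\epsilon'_j\|_{pq',\mu}+g(k).\end{aligned} \tag{4}$$

*Every run of CBMPI satisfies*

$$\begin{aligned}\|l_k\|_{p,\rho}\le{}&\frac{2\gamma^m(\gamma-\gamma^{k-1})\big(\mathcal C_q^{1,k-1,m}\big)^{1/p}}{(1-\gamma)^2}\max_{1\le j\le k-2}\|\epsilon_j\|_{pq',\mu}\\&+\frac{(1-\gamma^k)\big(\mathcal C_q^{0,k,0}\big)^{1/p}}{(1-\gamma)^2}\max_{1\le j\le k}\|\epsilon'_j\|_{pq',\mu}+g(k).\end{aligned} \tag{5}$$

*A term whose maximum ranges over the empty set is omitted.*

**Remark 1.** Following the distance and the residual is the idea of Scherrer & Thiery (2010) and Scherrer et al. (2012). The point-wise inequalities of Appendix A are single-step forms of theirs. The change of measure is also standard (Munos, 2007; Farahmand et al., 2010). Our contribution is to combine distance and residual into a quantity that satisfies (E). This removes the shift sequence, the nested unrolling, the triple sum and the symbolic calculus of kernels. Since norms are taken first, the partition and auxiliary weights of their Lemma 3 are not needed either.

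**Remark 2.** The closest earlier idea is the constant shift used by Efroni et al. (2019), which they trace to Bertsekas & Tsitsiklis (1996). They lower $v$ by $\Delta=\|(v-T_\pi v)^+\|_\infty/(1-\gamma)$ to make evaluation monotone, and they lower later iterates by constants built from the extreme values of the errors. The max-norm analogue of $\Phi_0$ is $\|(v_*-v)^+\|_\infty+\Delta$, so our potential is an $L_p$ counterpart of their shifted distance. The shift itself does not give Theorem 1, because weighted $L_p$-norms do not control extreme values. Summing worst-case norms over products of matrices, as $S_i$ does, is a familiar way to build Lyapunov functions for switched linear systems. Lee (2026) applies it to value iteration.

**Remark 3.** For AMPI, the proof never uses the value of $m$. Eq. 4 therefore holds when $m$ changes from one iteration to the next. It also holds for $m=\infty$: by (P), $\Phi_i(\cdot,\pi)$ is continuous in max-norm, so (E) passes to the limit.

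## 5. The Coefficients in the CBMPI Bound

Eq. 4 is the AMPI bound of Scherrer et al. (2012), unchanged. Their CBMPI bound is printed with $\mathcal C_q^{2,k,m}$ and $\mathcal C_q^{1,k,0}$ where Eq. 5 has $\mathcal C_q^{1,k-1,m}$ and $\mathcal C_q^{0,k,0}$. This appears to be an indexing slip, since their own Lemmas 2 and 3 lead to Eq. 5.

**Proposition 1.** *If $c_q(j)$ is non-decreasing in $j$, Eq. 5 implies the printed bound. In general, substituting either printed coefficient in Eq. 5, or both, makes it false.*

*Proof.* The coefficient $\mathcal C_q^{\ell,k,n}$ is the average over $\ell\le i<k$, with weights proportional to $\gamma^i$, of $(1-\gamma)\sum_{j\ge0}\gamma^jc_q(i+n+j)$. If $c_q$ is non-decreasing, these numbers are non-decreasing in $i$. Hence $\mathcal C_q^{1,k-1,m}\le\mathcal C_q^{2,k,m}$ and $\mathcal C_q^{0,k,0}\le\mathcal C_q^{1,k,0}$.

For the second claim, take states $0,\dots,m+2$, the last one absorbing. In state $0$, action *go* leads to $1$ with reward $-1$, and action *quit* leads to $m+2$. From $1\le s\le m+1$, both actions lead to $s+1$. All other rewards are zero, so $v_*=0$. A policy is identified with its action in state $0$.

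Let $v_0=0$, $k=3$, $p=q'=1$, $q=\infty$ and $\rho=\delta_0$. Let $\mu$ give mass $\eta\in(0,1)$ to one state $z\le m+1$ and spread the rest uniformly. Then all coefficients are finite and $g(3)=0$. State $z$ can be occupied only at time $z$, so $c_\infty(j)\le(m+2)/(1-\eta)$ for $j\ne z$. In both runs below, $\pi_1=\pi_2=\textit{quit}$ and $\pi_3=\textit{go}$, so $\|l_3\|_{1,\rho}=1$.

*First coefficient.* Take $z=m+1$ and $\epsilon_1=2\gamma^{-m-1}\mathbf 1_{\{z\}}$, with all other errors zero. Then $w_1=0$ and $w_2=2\gamma^{-1}\mathbf 1_{\{1\}}$, so the three policies are exactly greedy. The coefficient $\mathcal C_\infty^{2,3,m}$ involves only $c_\infty(j)$ with $j\ge m+2$.

*Second coefficient.* Take $z=0$ and $\epsilon'_3=\mathbf 1_{\{z\}}$, with all other errors zero. Then $w_1=w_2=0$, and *go* is $\epsilon'_3$-greedy for $w_2$. The coefficient $\mathcal C_\infty^{1,3,0}$ involves only $c_\infty(j)$ with $j\ge1$.

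In each run, the only non-zero error has norm $O(\eta)$, and its printed coefficient stays bounded as $\eta\to0$. The claimed bound thus tends to $0$ while the loss equals $1$. ∎

## 6. Summary and Extensions

The $L_p$ bound for approximate MPI follows from three one-step inequalities for a single potential. The first says that exact evaluation steps are free, which explains why the AMPI bound does not depend on $m$. For CBMPI, the factor $\gamma^m$ appears because each evaluation error passes through $m$ transitions before it affects a greedy step. It would be interesting to see whether a similar potential shortens the analyses of non-stationary MPI (Lesner & Scherrer, 2013) and mirror descent MPI (Geist et al., 2019).

## Appendix A. Proof of Lemma 1

Let $d=v_*-v$ and $b=v-T_\pi v$. By Eq. 1, the three new pairs satisfy

$$\begin{array}{llll}
 & \text{pair} & \text{distance at most} & \text{residual at most}\\ \hline
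\text{(E)} & (T_\pi v,\pi) & d+b & \gamma P_\pi b\\
\text{(G)} & (T_{\pi'}v,\pi') & \gamma P_{\pi_*}d+\epsilon' & \gamma P_{\pi'}(b+\epsilon')\\
\text{(P)} & (v+\epsilon,\pi) & d+|\epsilon| & b+|\epsilon|+\gamma P_\pi|\epsilon|.
\end{array}$$

Row (G) uses greediness twice: $v_*-T_{\pi'}v\le T_{\pi_*}v_*-T_{\pi_*}v+\epsilon'$ for the distance, and $v-T_{\pi'}v\le b+\epsilon'$ for the residual $\gamma P_{\pi'}(v-T_{\pi'}v)$.

Apply $N_i$ to each distance and $S_i$ to each residual. By monotonicity, subadditivity and Eq. 3, the three potentials are at most

$$\begin{aligned}
&\text{(E)} && N_i(d)+\big[N_i(b)+S_{i+1}(b)\big],\\
&\text{(G)} && N_{i+1}(d)+S_{i+1}(b)+\big[N_i(\epsilon')+S_{i+1}(\epsilon')\big],\\
&\text{(P)} && N_i(d)+S_i(b)+S_i(|\epsilon|)+\big[N_i(|\epsilon|)+S_{i+1}(|\epsilon|)\big].
\end{aligned}$$

Each bracket equals $S_i$ of its argument. ∎

## Appendix B. Proof of Lemma 2

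**Bounding the loss.** By (E), $N_0\big(v_*-(T_{\pi_k})^nw_k\big)\le\Phi_0(w_k,\pi_k)$ for every $n$. Letting $n\to\infty$ and using $l_k\ge0$ gives

$$\|l_k\|_{p,\rho}\le\Phi_0(w_k,\pi_k). \tag{6}$$

**Bounding one iteration.** For AMPI and $t\ge2$,

$$\begin{aligned}
\Phi_i(w_t,\pi_t)&\overset{\text{(E)}}{\le}\Phi_i(T_{\pi_t}v_{t-1},\pi_t)\overset{\text{(G)}}{\le}\Phi_{i+1}(v_{t-1},\pi_{t-1})+S_i(\epsilon'_t)\\
&\overset{\text{(P)}}{\le}\Phi_{i+1}(w_{t-1},\pi_{t-1})+2S_{i+1}(|\epsilon_{t-1}|)+S_i(\epsilon'_t).
\end{aligned} \tag{7}$$

**Bounding the first iteration.** We claim that, for both $f=d_0$ and $f=b_0$,

$$\Phi_{k-1}(w_1,\pi_1)\overset{\text{(E)}}{\le}\Phi_{k-1}(T_{\pi_1}v_0,\pi_1)\le2S_k(|f|)+S_{k-1}(\epsilon'_1). \tag{8}$$

For $f=d_0$, apply (G) with $\pi=\pi_*$, then (P) to $v_0=v_*-d_0$, and use $\Phi_k(v_*,\pi_*)=0$.

For $f=b_0$, note that $(T_{\pi_1}v_0,\pi_1)$ has distance $u=d_0+b_0$ and residual $\gamma P_{\pi_1}b_0$. Row (G) of Appendix A gives $u\le\gamma P_{\pi_*}(u-b_0)+\epsilon'_1$. Applying $S_{k-1}$ and subtracting $S_k(u)$ yields

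$$N_{k-1}(u)\le S_k(|b_0|)+S_{k-1}(\epsilon'_1).$$

The residual adds $S_{k-1}(\gamma P_{\pi_1}b_0)\le S_k(|b_0|)$, which proves Eq. 8.

**Conclusion.** Chain Eq. 6, Eq. 7 with $t=k-i$ for $i=0,\dots,k-2$, and Eq. 8. This is the bound for AMPI.

For CBMPI, apply that bound to the run in Eq. 2, which has the same $d_0$ and $b_0$. By Eq. 3,

$$S_i\big(|(\gamma P_{\pi_{k-i}})^m\epsilon_{k-i-1}|\big)\le S_{i+m}(|\epsilon_{k-i-1}|),$$

and the term $i=k-1$ vanishes because $\epsilon_0=0$. ∎

## Appendix C. Proof of Lemma 3

For $K=P_{\sigma_1}\cdots P_{\sigma_j}$, Jensen's inequality and then Hölder's give

$$\big\|K|f|\big\|_{p,\rho}^p\le\int|f|^p\,d(\rho K)\le c_q(j)\,\|f\|_{pq',\mu}^p.$$

Hence $N_j(|f|)\le\gamma^jc_q(j)^{1/p}\|f\|_{pq',\mu}$, and

$$\sum_{i=\ell}^{k-1}S_{i+n}(|f_i|)\le\gamma^n\Big(\sum_{i=\ell}^{k-1}\sum_{j\ge i}\gamma^jc_q(j+n)^{1/p}\Big)\max_i\|f_i\|_{pq',\mu}.$$

The weights $\gamma^j$ in the double sum total $W=(\gamma^\ell-\gamma^k)/(1-\gamma)^2$. Since $x\mapsto x^{1/p}$ is concave, the double sum is at most $W\big(\mathcal C_q^{\ell,k,n}\big)^{1/p}$. ∎

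## Appendix D. Proof of Theorem 1 and Related Bounds

Apply Lemma 3 to the three terms of Lemma 2, with the index triples $(1,k,0)$, $(0,k,0)$ and $(k,k+1,0)$. This gives Eq. 4. For CBMPI the first triple is $(1,k-1,m)$, which gives Eq. 5. ∎

Lemma 2 also contains the companion results of Scherrer et al. (2012).

- **Separate weights for each iteration.** Applying Lemma 3 to one summand at a time gives the AMPI bound of their Thm. 3.
- **Max-norm.** Taking $\rho=\delta_s$ for each state $s$, and using $S_i(f)\le\gamma^i\|f\|_\infty/(1-\gamma)$, gives the max-norm bound of their Remark 2.
- **Point-wise bound.** For $\rho=\delta_s$ and $f\ge0$, backward induction gives $N_j(f)=(M^jf)(s)$, where $Mf=\gamma\max_\pi P_\pi f$. Since $\mathcal A$ is finite, $M^jf=\gamma^jP_{\sigma_1}\cdots P_{\sigma_j}f$ for policies that do not depend on $s$. Our Lemma 2 then becomes their point-wise Lemma 2.
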